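\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,booktabs,enumitem,algorithm,algpseudocode}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\state}{\mathcal{X}}
\newcommand{\ten}{\mathcal{T}}
\newcommand{\grid}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Doubly Stochastic Mean-Shift Clustering in Near-Linearly Many Steps: the Role of the Bandwidth Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Mean-Shift can be held back for a very long time by a few points lying between clusters: with a fixed bandwidth, $n$ points in a bounded region may require $\Omega(n^2)$ steps. Doubly Stochastic Mean-Shift draws the bandwidth at random in a range $[h_{min},h_{max}]$, but no bound was known on its number of steps, or on what the range can buy. We show that the ratio $\rho=h_{max}/h_{min}$ governs the exponent of the worst-case number of steps. A simple random policy, independent of the data, clusters every sample in a bounded region of any fixed dimension within $n^{1+1/\lceil\log_2\rho\rceil}$ steps, up to logarithmic factors and with high probability. A bounded range is therefore enough to reach $n^{1+\epsilon}$. For the Epanechnikov kernel we prove a converse: every policy with $n^{o(1)}$ possible bandwidths, even a data-dependent one, needs $n^{1+\Omega(1/\log\rho)}$ steps as $\rho$ grows. The optimal exponent in this class is exactly $2$ for $1<\rho<2$ and $3/2$ for $2<\rho<2\sqrt2$. Moreover, no data-independent policy with a bounded range attains $n^{1+o(1)}$.
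\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Mean-shift~\cite{FH} and its blurring variant (BMS)~\cite{Cheng} cluster a sample by moving points to local weighted averages, and do not require the number of clusters in advance. With the Epanechnikov kernel, BMS is also the Hegselmann--Krause model of opinion dynamics~\cite{HK}, whose running time has been studied at length. It stops after $O(n^3)$ synchronous rounds on the line~\cite{BBCN} and $O(n^4)$ rounds in any dimension~\cite{Mart}, and it may need $\Omega(n^2)$~\cite{WH} and even $\Omega(n^3)$ rounds~\cite{Cubic}. Asymptotic rates for other kernels are given in~\cite{YT}.

Stochastic Mean-Shift (SMS)~\cite{SMS} moves one randomly chosen point per step. For the Epanechnikov kernel, the best bound we know on the expected number of steps needed to reach a clustered state is $O(n^5)$ at fixed precision~\cite{Ber}, improving on~\cite{EB}. Recently, Trigano, Sepulcre and Lapidot~\cite{DSMS} proposed Doubly Stochastic Mean-Shift (DSMS), in which the bandwidth is also random and lies in a range $[h_{min},h_{max}]$. They proved that a fixed clustering appears almost surely after finitely many steps. Almost sure convergence under random confidence bounds is also treated in~\cite{TL}. Neither work gives a rate. Two questions are left open in~\cite{DSMS}: to bound the number of steps with high probability, and to understand the choice of the range and of the sampling strategy.

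The main obstacle to a fast bound is metastability, a known feature of these dynamics~\cite{BHT}. A single point can rest between two large clusters and pull each of them by $O(1/n)$ per pass over the data. Decreasing the bandwidth cuts such a bridge. However, the points that are released can form smaller clusters, with smaller bridges between them, and so on. It is therefore not clear that a varying bandwidth helps at all in the worst case.

This paper shows that it does, and by how much. Put $\rho=h_{max}/h_{min}$. We give a data-independent random policy that clusters \emph{every} sample of bounded diameter, in any fixed dimension, in
\[
 n^{1+1/\lceil\log_2\rho\rceil}\,(\log n)^{O(1)}
\]
steps (Theorem~\ref{thm:upper}). A fixed bandwidth needs $\Omega(n^2)$ steps on such samples, for each kernel considered (Proposition~\ref{prop:fixed}). To our knowledge, this is the first subquadratic worst-case bound on the number of point updates of a blurring mean-shift procedure. We also prove that the nested bridges just described exist, so that the dependence on $\rho$ has the right order (Theorem~\ref{thm:lower}). Unlike the bounds of~\cite{Mart,Ber}, our constants depend on the dimension and on the diameter of the sample.

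Three ingredients have earlier counterparts. Decreasing bandwidths were used in~\cite{Shen} to steer the non-blurring algorithm toward a global mode. Geometrically distributed radii are a classical way to control boundary effects in graph decomposition~\cite{LS}. Our Lyapunov function is a weighted form of the usual mean-shift objective~\cite{Cheng,RMF}, on which the submartingale argument of~\cite{DSMS} is also based.

The policy is described in Section~\ref{sec:policy} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:range} contains the lower bounds. The proofs are given in the appendix.

\section{Doubly stochastic mean-shift with a descending bandwidth}
\label{sec:policy}

We choose the unit of length so that $h_{min}=1$ and $h_{max}=\rho>1$. The sample $\x_1,\dots,\x_n$ lies in the ball $\mathbb B\subset\re^d$ of radius $R\ge\rho$ centered at the origin, and is otherwise arbitrary. The letters $c,C$ denote positive constants that may change from line to line and depend only on $d$, $R$, $\rho$ and the kernel. The size $n$ is assumed large in terms of these parameters. Table~\ref{tab:not} collects the notations.

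\begin{table}[ht]
\centering
\caption{Main notations}
\label{tab:not}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\state=[\x_i]_{i\in[n]}$ & the current state\\
$J=\lceil\log_2\rho\rceil$ & number of levels of the policy\\
$\eta=(2^{1-J}\rho-1)/2$ & margin, in $(0,\frac12]$\\
$b_j=2^{1-j}\rho-\eta$ & base bandwidth of level $j\in[J]$\\
$T$ & mean duration of a level, in units of $n$ steps\\
$L=\lceil\log n\rceil$, \ $w=L^{-3}$ & $w$ is the size of a bandwidth increment\\
$\Gamma=w^{-\alpha-1}\ge L^6$ & mass ratio used in the proofs ($\alpha$ as in Definition~\ref{def:kernel})\\
$P$ & largest size of a $1$-separated subset of $\mathbb B$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}\label{def:kernel}
For a real $\alpha\ge1$, the kernel and the weight function are
\[
K(\mathbf u)=(1-\|\mathbf u\|^2)_+^{\alpha},\qquad
G(\mathbf u)=(1-\|\mathbf u\|^2)^{\alpha-1}\,\mathbf 1_{\|\mathbf u\|<1}.
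\]
\end{definition}
The values $\alpha=1,2,3,4$ give the Epanechnikov, biweight, triweight and quadweight kernels.

\subsection{Stochastic mean-shift and bandwidth policies}

At step $k$, an index $i_k\in[n]$ is drawn uniformly and independently of the past, a bandwidth $h_k\in[1,\rho]$ is selected, and $\x_{i_k}$ is replaced by $\mathcal S_{h_k}(\x_{i_k};\state)$, where
\begin{equation}\label{eq:shift}
\mathcal S_h(\x;\state)=\frac{\sum_j G\big((\x-\x_j)/h\big)\,\x_j}{\sum_j G\big((\x-\x_j)/h\big)} .
\end{equation}
The points at distance less than $h$ from $\x$ are its \emph{neighbors}. By convexity, all points stay in $\mathbb B$.

A \emph{policy} is a rule for selecting $h_k$. It is \emph{data-independent} if the sequence $(h_k)$ is independent of $(i_k)$ and its law does not depend on the positions of the sample points. SMS and the algorithm of~\cite{DSMS} are both of this kind.

\begin{definition}
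For $0<\tau<1/3$, a state is $\tau$-clustered if no two points are at a distance in $[\tau,1-\tau]$.
\end{definition}
Equivalently, the points split into groups of diameter less than $\tau$, at mutual distances greater than $h_{min}-\tau$. This is the notion of clustering in~\cite[Theorem~2]{DSMS}.

\subsection{The descending policy}

Algorithm~\ref{alg} goes through $J$ levels, whose base bandwidths satisfy
\begin{equation}\label{eq:bases}
b_1=\rho-\eta,\qquad b_j=2b_{j+1}+\eta,\qquad b_J=1+\eta .
\end{equation}
Within a level, the bandwidth climbs by small increments and is reset from time to time. Each level ends at a random time. The policy is data-independent, takes $O(\log^2n)$ values, and does not use $d$ or $R$.

\begin{algorithm}[ht]
\caption{DSMS with the descending policy}\label{alg}
\begin{algorithmic}
\State $j\gets1$, \ $Z\gets0$
\While{$j\le J$}
\State Draw one action, with probabilities proportional to $n,\ 1,\ 1,\ 1/T$:
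\State\quad \emph{step:} draw $i\in[n]$ uniformly and set $\x_i\gets\mathcal S_{b_j+wZ}(\x_i;\state)$
\State\quad \emph{climb:} $Z\gets\min(Z+1,L^2)$
\State\quad \emph{reset:} $Z\gets0$
\State\quad \emph{descent:} $j\gets j+1$, \ $Z\gets0$
\EndWhile
\State Perform any further steps with the bandwidth $h_{min}=1$
\end{algorithmic}
\end{algorithm}

The descents and the climbs serve different purposes. After a descent, the clusters found so far are more than two bandwidths apart, so no point can have neighbors in two of them. The climbs ensure that a point at the very edge of the range of a cluster soon has a fair chance of being well inside that range. This rules out delicate configurations such as the dumbbell of~\cite{WH}.

\section{Theoretical results}
\label{sec:theory}

We show that each level divides the number of points that are not yet clustered by $T$, up to logarithmic factors.

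\subsection{A submartingale with a strictly positive drift}

For $D\subset[n]$ and $h\le R$, put $B=23\alpha R^2$ and
\begin{align*}
\Phi_h(D)&=\sum_{\substack{i,j\in D\\ i<j}}K\Big(\frac{\x_i-\x_j}{h}\Big)\big(B-\|\x_i\|^2-\|\x_j\|^2\big)-\sum_{i\in D}\|\x_i\|^2,\\
\ten_h(D)&=\sum_{i,j\in D}G\Big(\frac{\x_i-\x_j}{h}\Big)\|\x_i-\x_j\|^2 .
\end{align*}
We call $\ten_h(D)$ the \emph{tension} of $D$.

\begin{proposition}\label{prop:energy}
Let $\Delta_i$ be the change in $\Phi_h(D)$ when $\x_i$ is moved by \eqref{eq:shift}, with both sums restricted to $D$. Then
\begin{equation}\label{eq:gain}
\sum_{i\in D}\Delta_i\ge\tfrac12\,\ten_h(D).
\end{equation}
Moreover, for $0<b\le h$,
\begin{equation}\label{eq:loss}
0\le\Phi_h(D)-\Phi_b(D)\le\alpha B\,(b^{-2}-h^{-2})\,\ten_h(D).
\end{equation}
\end{proposition}

The same quantity appears on the right of \eqref{eq:gain} and \eqref{eq:loss}. The moves of the points can therefore pay for small decreases of the bandwidth, repeated indefinitely. In~\cite{DSMS}, by contrast, the submartingale property comes from $h_k^{-2}$ being a bounded martingale, so the bandwidth has to settle.

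\subsection{Clustering results and number of steps}

We run the algorithm in continuous time. Each point is updated at rate $1$, climbs and resets occur at rate $1$, and descents occur at rate $1/T$. The sequence of events is exactly that of Algorithm~\ref{alg}.

Until Theorem~\ref{thm:upper} we consider a single level, with base $b$, and we switch the descents off. The bandwidth is then $h_t=b+wZ_t\in[b,b+1/L]$. A \emph{window} is a time interval $[k/10,(k+1)/10)$ with $k\in\mathbb N$. An event is \emph{negligible} if its probability, given the past at the relevant starting time, is at most $e^{-cL^2}$.

\begin{definition}\label{def:frame}
\begin{enumerate}[label=\arabic*$)$]
\item A \emph{layout}, chosen at a stopping time $s$, consists of a $b$-separated set $A\subset\mathbb B$ of \emph{centers} and a partition of $[n]$ into one \emph{core} per center and a set $D_s$ of \emph{free} points. The centers do not move. A free point that is updated while lying within $3w$ of a center joins the core of that center. The free set at time $t$ is $D_t$. The \emph{radius} of a core is the largest distance from its points to its center.
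\item A free point is \emph{exposed} at time $t$ if it lies within $h_t+6w$ of a center. Two free points are \emph{linked} if their distance is in $[w/4,\,h_t+8w]$. The \emph{exposure count} of a time interval is the number of pairs (window, point) such that the point is exposed at some time common to the window and the interval. The \emph{link count} is defined in the same way, with unordered pairs of points.
\item Let $s'\in[s,s+n^3]$ be a stopping time and let $Q$ be known at time $s$. The layout is a \emph{frame of cost $Q$} on $[s,s')$ if the following hold: $|D_s|\le Q$; the exposure count of $[s,s')$ is at most $Q$; and throughout $[s,s')$, all cores have radius at most $2w$ and $Z_t\le L^2-9$.
\item The \emph{residue} $u_t$ is the least number of points of $D_t$ left uncovered by balls of radius $w$ centered on a set $A'\subset\mathbb B\setminus A$ such that $A\cup A'$ is $b$-separated.
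\end{enumerate}
\end{definition}

In a frame, all the neighbors of an unexposed free point are free. The free points thus evolve as a closed system, apart from a limited number of disturbances, and Proposition~\ref{prop:energy} gives the following bound. Expectations are conditional on the past at time $s$.

\begin{lemma}\label{lem:links}
In a frame of cost $Q$ with $|D_s|=m$, the expected link count of $[s,s')$ is at most $L^C mQ$.
\end{lemma}

In the other direction, the free points hardly move a heavy core.

\begin{lemma}\label{lem:core}
Consider a layout chosen at time $s$, a real $m\ge0$, and a center $\mathbf a$ whose core has at least $\Gamma m$ points and radius at most $3w/2$. Outside a negligible event, the radius of this core exceeds its initial value by at most $32\rho L^{-4}=o(w)$, for as long as
\begin{enumerate}[label=(\roman*)]
\item $t\le s+n^3$ and the exposure count since $s$ is at most $4L^2m$;
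\item no point within $3w$ of $\mathbf a$ has a neighbor in another core.
\end{enumerate}
\end{lemma}

New cores will be selected by an elementary rule.

\begin{lemma}\label{lem:gap}
Let $u\ge0$, and consider at most $P$ groups of points. Some of them can be discarded so that, if $m$ denotes $u$ plus the total size of the discarded groups, then $m\le(1+\Gamma)^Pu$ and every remaining group has at least $\Gamma m$ points.
\end{lemma}

The next proposition is the central estimate. Its bound does not depend on the duration of the frame or on the sizes of the cores.

\begin{proposition}\label{prop:residue}
Every frame of cost $Q$ satisfies
\[
\E\int_s^{s'}u_t\,dt\le L^C Q .
\]
\end{proposition}

We can now state the main result. Let $k^*$ be the number of steps performed before the last descent. It is a sum of $J$ geometric variables of mean $nT$. Hence $\E k^*=JnT$, and $k^*\le 2JnT\log n$ with probability at least $1-J/n$.

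\begin{theorem}\label{thm:upper}
Fix $\alpha\ge1$, $d\ge1$, $\rho>1$ and $R\ge\rho$, and let $J=\lceil\log_2\rho\rceil$. There is a constant $C$ such that the following holds for all large $n$, all $T\in[1,n^2]$ and every sample in $\mathbb B$. With probability at least
\[
1-\frac{n(\log n)^C}{T^J}-\frac1n ,
\]
there is a partition of $[n]$ such that, at every step $k\ge k^*$ of Algorithm~\ref{alg},
\begin{enumerate}[label=\arabic*$)$]
\item two points of the same part are at distance at most $4/\log^3 n$;
\item two points of different parts are at distance greater than $h_{min}=1$.
\end{enumerate}
In particular, with $T=n^{1/J}(\log n)^{C+1}$, the final clustering is reached within $n^{1+1/J}(\log n)^{O(1)}$ steps with probability $1-o(1)$.
\end{theorem}

\begin{remark}
The speed does not come from fragmenting the sample at the scale $h_{min}$. The proof shows that the clusters formed at the first level are more than $h_{max}-h_{min}$ apart, and that they contain all but $n(\log n)^C/T+1$ points in expectation.
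\end{remark}

\subsection{Practical convergence diagnosis}

Theorem~\ref{thm:upper} provides a stopping rule that does not look at the data: stop at the last descent. The choice $T=n^{1/J+\epsilon}$, for any $\epsilon\in(0,1)$, is valid for all $d$ and $R$ once $n$ is large enough. The result concerns the exponent of $n$ only. The power of $\log n$ given by our proof grows quickly with $d$ and $R$, and we make no claim about small samples.

\section{Influence of the bandwidth range}
\label{sec:range}

\subsection{Comparison with SMS}

For completeness, we first record that the metastable bridges of~\cite{BHT} exist for all our kernels.

\begin{proposition}\label{prop:fixed}
Let $\alpha\ge1$ and $d\ge6\alpha$. There are samples of bounded diameter in $\re^d$ on which, with probability $1-o(1)$, SMS with bandwidth $1$ reaches no $\frac15$-clustered state within $cn^2$ steps.
\end{proposition}

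By Theorem~\ref{thm:upper}, any range with $\rho>2$ is thus polynomially faster in the worst case than a fixed bandwidth.

\subsection{Lower bounds for a given range}

\begin{theorem}\label{thm:lower}
Let $\alpha=1$, $\rho>1$ and $J'=\max(1,\lfloor2\log_2\rho\rfloor)$. There are $d$, $R$, $\tau>0$ and $c>0$, depending only on $\rho$, with the following properties.
\begin{enumerate}[label=\arabic*$)$]
\item Let $\grid_n\subset[1,\rho]$ have $n^{o(1)}$ elements. There is a sample in $\mathbb B$ on which, with probability $1-o(1)$, no policy with values in $\grid_n$ reaches a $\tau$-clustered state within $c\,n^{1+1/J'}/|\grid_n|$ steps. The bandwidth may depend on the data, on the past and on the selected point.
\item For every data-independent policy with arbitrary values in $[1,\rho]$, there is a sample in $\mathbb B$ on which, with probability $1-o(1)$, no $\tau$-clustered state is reached within $n^{1+c}$ steps.
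\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} belongs to both classes. Part~2) covers the algorithm of~\cite{DSMS}, as well as independent uniform bandwidths. Table~\ref{tab:exp} compares part~1) with Theorem~\ref{thm:upper}. The ratio $\rho=8$ is the one used in the first experiment of~\cite{DSMS}.

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the worst-case number of steps, for the Epanechnikov kernel and policies with $n^{o(1)}$ possible bandwidths}
\label{tab:exp}
\begin{tabular}{lcc}
\toprule
Range $\rho=h_{max}/h_{min}$ & Lower bound & Upper bound\\
\midrule
$1<\rho<2$ & $2$ & $2$\\
$2<\rho<2\sqrt2$ & $3/2$ & $3/2$\\
$\rho=8$ & $7/6$ & $4/3$\\
any $\rho\ge2$ & $1+1/\lfloor2\log_2\rho\rfloor$ & $1+1/\lceil\log_2\rho\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A random bandwidth with a bounded range brings the worst-case number of steps of stochastic mean-shift from at least $n^2$ down to $n^{1+\epsilon}$. A ratio $h_{max}/h_{min}=2^{O(1/\epsilon)}$ suffices for all the kernels considered. For the Epanechnikov kernel and policies with $n^{o(1)}$ values, a ratio $2^{\Omega(1/\epsilon)}$ is also necessary.

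Three questions remain. We do not know the exact exponent for $\rho\ge2\sqrt2$. For policies with a continuum of values, our constant $c$ is only $2^{-O(\rho^2)}$. Finally, Theorem~\ref{thm:lower} uses the Epanechnikov kernel and a dimension that grows with $\rho$, so smoother kernels or low-dimensional data might allow $n(\log n)^{O(1)}$ steps with a bounded range.

\appendix

\section{Proof of Proposition \ref{prop:energy}}

The profile $t\mapsto(1-t)_+^\alpha$ is convex on $[0,\infty)$, so for all $\mathbf u,\mathbf u'$
\begin{equation}\label{eq:convex}
K(\mathbf u')-K(\mathbf u)\ge\alpha G(\mathbf u)\,(\|\mathbf u\|^2-\|\mathbf u'\|^2).
\end{equation}
The weights $B-\|\x_i\|^2-\|\x_j\|^2$ lie in $[0,B]$, and \eqref{eq:loss} follows.

For \eqref{eq:gain}, rescale so that $h=1\le R$. Fix $i\in D$ and write $\x=\x_i$, $\mathbf u_j=\x_j-\x$ and $G_j=G(\mathbf u_j)$. With all sums taken over $j\in D$, put
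\[
g=\sum G_j,\qquad t=\sum G_j\|\mathbf u_j\|^2\le g,\qquad \mathbf v=\frac1g\sum G_j\mathbf u_j,\qquad \x'=\x+\mathbf v .
\]
Let $W_j=B-\|\x'\|^2-\|\x_j\|^2\ge21\alpha R^2$. Since $\sum K(\mathbf u_j)=g-t$, we have
\[
\Delta_i=\sum_{j\ne i}\big(K(\mathbf u_j-\mathbf v)-K(\mathbf u_j)\big)W_j-(g-t)\big(2\langle\x,\mathbf v\rangle+\|\mathbf v\|^2\big).
\]
By \eqref{eq:convex}, the first sum is at least $\alpha\sum G_j(2\langle\mathbf v,\mathbf u_j\rangle-\|\mathbf v\|^2)W_j$. Here we have added the term $j=i$, which is nonpositive. Now
\[
\sum G_j(2\langle\mathbf v,\mathbf u_j\rangle-\|\mathbf v\|^2)=g\|\mathbf v\|^2
\qquad\text{and}\qquad |W_j-W_i|\le2R\|\mathbf u_j\| .
\]
The first sum is therefore at least $\alpha W_i\,g\|\mathbf v\|^2-2\alpha R\,(2t\|\mathbf v\|+g\|\mathbf v\|^2)$. The remaining term of $\Delta_i$ is at least $-2g\langle\x,\mathbf v\rangle-2Rt\|\mathbf v\|-g\|\mathbf v\|^2$. Altogether,
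\[
\Delta_i\ge-2g\langle\x,\mathbf v\rangle-6\alpha R\,t\|\mathbf v\|+18\alpha^2R^2g\|\mathbf v\|^2\ge-2g\langle\x,\mathbf v\rangle-\frac t2,
\]
because $6\alpha R\|\mathbf v\|\le\frac12+18\alpha^2R^2\|\mathbf v\|^2$ and $t\le g$.

Sum over $i\in D$. The terms $t$ add up to $\ten_1(D)$. By symmetry, so do the terms $-2g\langle\x,\mathbf v\rangle=2\sum_jG(\x_i-\x_j)\langle\x_i,\x_i-\x_j\rangle$. This proves \eqref{eq:gain}.

\section{Proof of Lemma \ref{lem:links}}

Consider $\Phi_{h_t}(D_t)$, whose absolute value is at most $Cm^2$. Write $\ten_t=\ten_{h_t}(D_t)$, and let $X_t$ be the number of exposed points. We bound the drift at a time $t<s'$.

The update of an unexposed free point $i$ changes $\Phi$ by exactly $\Delta_i$. For an exposed point, both $\Delta_i$ and the true change, including a possible removal from $D_t$, are $O(m)$. Updates of core points have no effect. By \eqref{eq:loss}, a climb does not decrease $\Phi$, and a reset decreases it by at most $C\ten_t/L$. By \eqref{eq:gain}, the drift is thus at least $\ten_t/4-CmX_t$. Since $\int_s^{s'}X_t\,dt\le Q$ and $m\le Q$, Dynkin's formula gives
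\begin{equation}\label{eq:budget}
\E\int_s^{s'}\ten_t\,dt\le CmQ .
\end{equation}

Fix a window and a pair of points. Let $\sigma$ be the first time in this window and in $[s,s')$ at which the pair is linked, if there is one. Given the past at $\sigma$, the following event has probability at least $c$: at least nine climbs occur in $(\sigma,\sigma+1)$, and during $(\sigma,\sigma+2]$ there is no reset and neither point is updated.

On this event both points remain free. As $Z_\sigma\le L^2-9$, their distance lies in $[w/4,h_t-w]$ for $t\in[\sigma+1,\sigma+2]$. At these times the pair contributes at least $(w/\rho)^{\alpha-1}(w/4)^2$ to $\ten_t$.

At most $21$ windows have $\sigma>s'-2$. For a given pair, each time $t$ belongs to at most $21$ of the intervals $[\sigma+1,\sigma+2]$. Summing over windows and pairs, the expected link count is at most
\[
Cm^2+Cw^{-\alpha-1}\,\E\int_s^{s'}\ten_t\,dt ,
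\]
and \eqref{eq:budget} completes the proof.

\section{Proof of Lemma \ref{lem:core}}

Consider one window, restricted to the times after $s$ at which (i) and (ii) have not yet failed. Let $M\ge\Gamma m$ and $r$ be the size and the radius of the core at its beginning, and let $X$ be its exposure count. If $X=0$, the points of the core average only among themselves, and the radius does not increase.

Suppose $X\ge1$. Then $4L^2m\ge1$, so $M\ge L^4/4$; moreover $X\le4L^{-4}M$. By Chernoff's bound and a union bound over the windows, outside a negligible event at most $M/4$ of the $M$ points are updated in the window.

Put $\delta=8\rho X/M$. We show by induction on the updates that every point that moves within the core, or joins it, lands within $r+\delta$ of $\mathbf a$. Such a point starts within $3w$ of $\mathbf a$. It gives a weight in $[0.9,1]$ to every point of the core, and by (ii) its other neighbors are exposed free points. Its neighbors are thus of three kinds:
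\begin{itemize}
\item at least $3M/4$ core points that have not moved, within $r$ of $\mathbf a$;
\item at most $M/4+X$ other core points, within $r+\delta$ of $\mathbf a$, which carry at most half of the total weight;
\item at most $X$ free points, within $2\rho$ of $\mathbf a$, which carry a fraction at most $2X/M$ of the total weight.
\end{itemize}
Its new distance to $\mathbf a$ is at most $r+\delta/2+4\rho X/M=r+\delta$.

Summing over the windows, the radius increases by at most $8\rho\cdot4L^2/\Gamma\le32\rho L^{-4}$. In particular it stays below $2w$, which justifies the bound on the weights used above.

\section{Proof of Lemma \ref{lem:gap}}

Start from $m=u$. While some group has fewer than $\Gamma m$ points, discard it and add its size to $m$. This multiplies $m$ by at most $1+\Gamma$, and it happens at most $P$ times.

\section{Proof of Proposition \ref{prop:residue}}

We use downward induction on $|A|\le P$. Assume that the bound holds, with some exponent, for all frames with more centers. For $|A|=P$ this assumption is empty. The exponent increases by a constant at each of the at most $P+1$ stages of the induction.

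Cut $[s,s')$ whenever $|D_t|$ falls to at most half of its value at the previous cut. Before $D_t$ becomes empty, this gives at most $2L$ intervals, and each of them carries a frame of cost $Q$. We may therefore assume that $m/2<|D_t|\le m\le Q$ on $[s,s')$, where $m=|D_s|\ge1$. Partition $\mathbb B$ into $N_0\le Cw^{-d}$ cells of diameter at most $w/20$, and put
\[
\theta=\frac{m}{2N_0(1+\Gamma)^P}\ge mL^{-C}.
\]

\emph{Step 1: epochs.} The first epoch starts at the first window boundary after $s$. An epoch starting at $s_1<s'$ ends at the first time $s_2\ge s_1$ at which the exposure count of $[s_1,s_2]$ is at least $\theta$, or its link count is at least $\theta^2$, or $s_2=s'$. The next epoch starts at the first window boundary strictly after $s_2$.

Distinct epochs meet distinct windows. By Lemma~\ref{lem:links}, their number $N$ satisfies
\begin{equation}\label{eq:epochs}
\E N\le1+\frac Q\theta+\frac{L^CmQ}{\theta^2}\le L^C\,\frac Qm .
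\end{equation}
The time spent outside the epochs is at most $(N+1)/10$, and $u_t\le m$ always. It is therefore enough to show, for each epoch with $s_2>s_1$ and conditionally on the past at $s_1$, that
\begin{equation}\label{eq:goal}
\E\int_{s_1}^{s_2}u_t\,dt\le L^Cm .
\end{equation}

\emph{Step 2: new cores.} At time $s_1$ there are fewer than $\theta$ exposed points and fewer than $\theta^2$ linked pairs. Call a cell \emph{heavy} if it contains at least $\theta$ free points, and choose a representative point in each heavy cell.

Every heavy cell contains an unexposed free point, so its representative is more than $b$ away from $A$. Any two heavy cells contain an unlinked pair of free points, one in each. Their representatives are therefore either less than $0.35w$ apart or more than $b$ apart.

Take a maximal $b$-separated set of representatives, and attach to each of its elements the group of free points within $w/2$ of it. These groups are disjoint, there are at most $P$ of them, and they contain the free points of all heavy cells. At most $N_0\theta$ free points are left over.

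Apply Lemma~\ref{lem:gap} with $u=N_0\theta$. It gives a number $m'$ with $\theta\le m'\le m/2$ such that each retained group has at least $\Gamma m'$ points, and at most $m'$ free points lie outside the retained groups. Since $|D_{s_1}|>m/2$, at least one group is retained. In particular, epochs with $s_2>s_1$ cannot occur when $|A|=P$.

Add the retained groups to the layout as \emph{new} cores, centered at their representatives. This defines an \emph{inner} layout with strictly more centers and at most $m'$ free points. Unless qualified by ``inner'', the words free, exposed and linked still refer to the original layout.

\emph{Step 3: the inner layout is a frame.} Consider the part of $[s_1,s_2)$ during which all new cores have kept a radius at most $w$. During this time their points stay far from $A$, so they remain free. We check the hypotheses of Lemma~\ref{lem:core} for the new cores, in the inner layout and with $m'$ in place of $m$.

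Suppose that a point within $3w$ of a new center $\mathbf a$ has a neighbor in another core, with center $\mathbf a'$. Then $\|\mathbf a-\mathbf a'\|\le h_t+5w$. If $\mathbf a'\in A$, all the points of the core of $\mathbf a$ are exposed, and there are at least $\theta$ of them. If $\mathbf a'$ is new, the two cores form at least $\theta^2$ linked pairs. Both cases contradict $t<s_2$, so (ii) holds.

The inner exposure count has three contributions.
\begin{itemize}
\item Exposures to centers in $A$ contribute less than $\theta$.
\item A point at distance between $3w$ and $h_t+6w$ from a new center is linked to all the points of its core, hence to at least $\theta$ points. The link count is less than $\theta^2$, so these exposures contribute less than $\theta$.
\item An inner free point within $3w$ of a new center joins its core at its next update. Outside a negligible event, no waiting time in $[s_1,s_1+n^3]$ meets more than $L^2$ windows. These exposures then contribute at most $L^2m'$.
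\end{itemize}
The total is at most $4L^2m'$, so (i) holds.

By Lemma~\ref{lem:core} and induction on the jumps of the process, outside a negligible event the new cores keep a radius at most $w/2+o(w)$ throughout $[s_1,s_2)$. Stop the inner layout at $s_2$, or earlier if one of these bounds fails. It is then a frame of cost $4L^2m'\le2L^2m$.

\emph{Step 4: conclusion.} Before this stopping time, the new cores lie in balls of radius $w$ around their centers. Hence $u_t$ is at most the inner residue. By the induction hypothesis, the integral of the inner residue has expectation at most $L^Cm$. The negligible events add at most $n^4e^{-cL^2}\le m$. This proves \eqref{eq:goal}, and the proposition follows from \eqref{eq:epochs}.

\section{Proof of Theorem \ref{thm:upper}}

Outside negligible events, we maintain a layout with the following properties at the beginning of level $j$:
\begin{enumerate}[label=(\alph*)]
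\item the centers are $b_{j-1}$-separated;
\item the cores have radius at most $w+32j\rho L^{-4}$;
\item every core has at least $\Gamma m_j$ points, where $m_j$ is the number of free points.
\end{enumerate}
For $j=1$ there are no centers, and $m_1=n$.

Let level $j$ begin at time $s$. We let it run forever, and realize the descent at time $s+\xi$, where $\xi$ is an independent exponential variable of mean $T$. Let $s'$ be the minimum of $s+n^3$ and the first time at which one of the following \emph{failures} occurs: $Z_t>L^2-9$; some point has been exposed in more than $L^2$ windows since $s$; some core has gained more than $32\rho L^{-4}$ in radius. The layout is a frame of cost $L^2m_j$ on $[s,s')$.

\emph{Failures are negligible.} The first kind requires more than $L^2-9$ climbs without a reset, which is negligible over a time $n^3$.

By (a) and \eqref{eq:bases}, the centers are $(2b_j+\eta)$-separated. Since $h_t\le b_j+1/L$, a point within $h_t+6w$ of one center has no neighbor in another core. Lemma~\ref{lem:core} therefore shows that it is negligible for the third kind of failure to occur first.

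For the second kind, suppose that a point is exposed to the center $\mathbf a$ at a stopping time $\sigma<s'$. Given the past, the following event has probability at least $c$:
\begin{itemize}
\item during $(\sigma,\sigma+1)$, at least nine climbs occur and the point is not updated;
\item during $(\sigma+1,\sigma+2)$, the point is updated twice;
\item no reset occurs during $(\sigma,\sigma+2)$.
\end{itemize}
Suppose that it happens and that $\sigma+2\le s'$. At the first of the two updates, the whole core of $\mathbf a$ is within $h_t-w$ of the point, so each core point has weight at least $(w/\rho)^{\alpha-1}$. The other neighbors are free, and they lie within $3\rho$ of $\mathbf a$. By (c), the point lands within
\[
2w+\frac{3\rho\,(\rho/w)^{\alpha-1}}{\Gamma}=2w+O(w^2)\le3w
\]
of $\mathbf a$. It has therefore joined the core after the second update.

Start such a trial at the first exposure of the point, and then at its first exposure after the end of each trial. A trial meets at most $21$ windows. The probability that the point is exposed in more than $L^2$ windows by time $s'$ is thus at most $(1-c)^{L^2/21-2}$. A union bound over the points shows that this failure is negligible too.

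\emph{The descent.} Since $T\le n^2$, the event $s+\xi\ge s'$ is negligible. The density of $\xi$ is at most $1/T$, so Proposition~\ref{prop:residue} gives
\[
\E\big[u_{s+\xi}\,\mathbf 1_{s+\xi<s'}\big]\le\frac1T\,\E\int_s^{s'}u_t\,dt\le\frac{L^Cm_j}{T}.
\]
On the event $s+\xi<s'$, take a set $A'$ attaining the residue at time $s+\xi$. Apply Lemma~\ref{lem:gap}, with $u=u_{s+\xi}$, to the groups of free points within $w$ of the elements of $A'$. Turn the retained groups into cores. Properties (a)--(c) then hold for $j+1$, and $m_{j+1}\le(1+\Gamma)^Pu_{s+\xi}$.

\emph{End of the proof.} Let $\Omega$ be the event that $s+\xi<s'$ at all $J$ levels, so that $\mathbb P(\Omega)\ge1-1/n$. Iterating the last estimate gives
\[
\mathbb P(\Omega,\ m_{J+1}\ge1)\le\E[m_{J+1}\mathbf 1_\Omega]\le n\,(L^C/T)^J .
\]
If $\Omega$ holds and $m_{J+1}=0$, then at step $k^*$ all points lie in balls of radius $2w$ whose centers are $(1+\eta)$-separated. From then on the bandwidth is $1$. Points in different balls are never neighbors, and each point stays in its ball by convexity. The theorem follows.

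\section{Proof of Proposition \ref{prop:fixed}}
\label{app:fixed}

We begin with conventions common to all the lower bounds. The sample is concentrated on a bounded number of \emph{sites}. One site, the \emph{root}, is the origin and holds a single point. Every other site holds at least $n^c$ points. Any points left over are placed together at distance $\rho+1$ from the convex hull of the sites, where they never interact with the others. The \emph{error} of a point is its displacement from its site.

Divide the first $n^2$ steps into blocks of $\lceil n/10\rceil$ steps. By Chernoff's bound, with probability $1-o(1)$, no block selects more than a third of the points of any site other than the root. We work on this event, which depends only on the indices.

Consider a weighted average over a union of whole sites other than the root, with weights that differ by a factor at most $2$ within each site. The points already moved in the current block carry at most half of the weight. If their errors have norm at most $E'$, and those of the other points have norm at most $E\le E'$, the average error has norm at most $(E+E')/2$. Taking $E'=E+2\epsilon$ and using induction on the steps, we obtain:
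\begin{quote}
$(*)$\ If the norm of each new error is at most the norm of such an average plus $\epsilon$, then the largest error grows by at most $2\epsilon$ per block.
\end{quote}

For the proposition, place $M=\lfloor(n-1)/(2d)\rfloor$ points at each of the sites $\pm\frac34\mathbf e_i$, $i\in[d]$. These sites are more than $1.06$ apart. While all errors are below a small constant, a point of such a site has as neighbors its own site and the root point only. By $(*)$, these points have errors at most $Ct/M$ during the first $t$ blocks.

The mean-shift map of the $2d$ unperturbed sites is smooth near the origin and fixes it. Its derivative there is
\[
\frac{2(\alpha-1)(3/4)^2}{d\,(1-(3/4)^2)}\,I=\frac{18(\alpha-1)}{7d}\,I,
\]
which has norm less than $3/7$. An update of the root point $\mathbf z$ therefore gives $\|\mathbf z'\|\le\|\mathbf z\|/2+Ct/M$. All errors thus stay below any prescribed constant for $cM$ blocks, if $c$ is small enough. During that time, the root point stays at a distance close to $3/4$ from the points of the other sites.

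\section{Proof of Theorem \ref{thm:lower}}

We keep the conventions of \ref{app:fixed}. Since $\alpha=1$, an update moves a point to the centroid of its neighbors. The two parts use different samples, and we take the larger values of $d$ and $R$ and the smaller values of $\tau$ and $c$.

\subsection*{Part 1)}

\emph{Construction.} We have $2^{(J'+1)/2}>\rho$. We can therefore choose positive rationals $r_1,\dots,r_{J'}$ such that, with $s_1=2r_1$ and $s_l=\sqrt2\,r_l$ for $l\ge2$,
\[
r_1<1,\qquad r_{l+1}<s_l\quad(1\le l<J'),\qquad s_{J'}>\rho .
\]
The sites are divided into classes $0,\dots,J'$. Class $0$ is the root, in the space $V_0=\{0\}$. Suppose that the sites of classes less than $l$ have been built in $V_{l-1}$, with rational coordinates. They lie in a lattice of $V_{l-1}$. For each lattice point $\mathbf p$ within $\rho$ of one of these sites, add a new coordinate direction $\mathbf e_{\mathbf p}$ and the two sites $\mathbf p\pm r_l\mathbf e_{\mathbf p}$ of class $l$. This defines $V_l$. Distinct sites of class $l$ are at least $s_l$ apart.

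\emph{Balance.} Let $\x$ be a site of class $j$, let $0<h\le\rho$, and let $l\ge j$ be the highest class with a site at distance less than $h$ from $\x$. We claim that the sites of class $l$ at distance less than $h$ from $\x$ have centroid $\x$.

If $l>j$, they are the sites $\mathbf p\pm r_l\mathbf e_{\mathbf p}$ with $\|\mathbf p-\x\|^2+r_l^2<h^2$. This set of lattice points $\mathbf p$ is symmetric about the lattice point $\x$, which proves the claim. If $l=j$, the only such site is $\x$. Indeed, a second one would imply $s_j<h$, hence $j<J'$ and $r_{j+1}<h$. The sites $\x\pm r_{j+1}\mathbf e_{\x}$ of class $j+1$ would then be at distance less than $h$ from $\x$.

\emph{Avoiding the bandwidths.} Dilate the configuration by a factor $\lambda\in[1,\lambda_0]$, where $\lambda_0>1$ is fixed with $\lambda_0r_1<1$. The balance property is preserved. There are boundedly many distances between sites. A union bound over $\lambda$ therefore gives a value for which all of them differ from all elements of $\grid_n$ by at least $\delta=c/|\grid_n|$. Place $\Lambda^l$ points at each site of class $l$, where $\Lambda=\lfloor cn^{1/J'}\rfloor$.

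\emph{Dynamics.} Suppose that all errors are smaller than $\delta/2$. For any $h\in\grid_n$, the neighbors of a point are then exactly the points of the sites at distance less than $h$ from its own site. Let $l$ be their highest class. If $l=0$, the point is the root point and it does not move. Otherwise class $l$ carries all but a fraction $O(1/\Lambda)$ of the weight, and the balance property shows that $(*)$ applies with $\epsilon=C/\Lambda$.

The errors thus remain smaller than $\delta/2$, and than any prescribed constant, for $c\Lambda/|\grid_n|$ blocks. This holds whichever bandwidths in $\grid_n$ are used. During that time, the root point stays at a distance close to $\lambda r_1\in[r_1,\lambda_0r_1]$ from the points of class $1$. This proves part~1).

\subsection*{Part 2)}

The distances between sites can no longer be avoided by all the bandwidths. We use a configuration in which the errors affect the relevant distances so little that, with high probability, not a single step is disturbed.

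\emph{Construction.} Define $r_1\le\dots\le r_H$ in successive runs. In run $q=0,1,\dots$, the value $r$ with $r^2=(3/2)^q/4$ is repeated $\lceil(\rho+1)^2/r^2\rceil$ times. The last run is the first one with $2r^2>(\rho+1)^2$. Thus $H=O(\rho^2)$. For $1\le j\le l\le H$,
\begin{equation}\label{eq:runs}
2r_j^2+\sum_{j<p\le l}r_p^2\le(\rho+1)^2\quad\Longrightarrow\quad l<H\ \text{ and }\ r_{l+1}^2\le\tfrac32r_j^2 .
\end{equation}
Indeed, the hypothesis implies that $j$ is not in the last run, and that $j+1,\dots,l$ do not cover the whole of the following run.

Take the complete binary tree of depth $H$, and give each internal node $v$ its own coordinate direction $\mathbf e_v$. The root is at the origin. If $v$ has depth $l$ and site $\x_v$, its children have the sites $\x_v\pm\lambda r_{l+1}\mathbf e_v$. Here $\lambda$ is uniform on $[1,1.1]$ and independent of $(i_k,h_k)$, which is possible because the policy is data-independent.

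Each site of depth $l$ holds $M_l$ points, said to be of class $l$, where
\[
S=\lfloor n^{2^{-H-3}}\rfloor,\qquad M_0=1,\qquad M_{l+1}=S^4M_l^2 .
\]
Note that $M_H\le\sqrt n$. The ratios $\epsilon_l=M_{l-1}/M_l$, $l\ge1$, are decreasing. We study the first $nS$ steps.

\emph{Bad steps.} For $0\le j<H$ put $\delta_j=C_2\,(S\epsilon_{j+1}+S^2\epsilon_{\max(j,1)}^2)$, where the constant $C_2$ is chosen below. Call step $k$ \emph{bad} if $i_k$ has some class $j<H$ and, for some $l>j$,
\[
\Big|h_k^2-\lambda^2\sum_{j<p\le l}r_p^2\Big|\le\delta_j .
\]
We have $M_j\delta_j\le CS^{-2}$. Averaging over $\lambda$ and the indices, the expected number of bad steps is at most $CS\sum_jM_j\delta_j=O(1/S)$. We fix a value of $\lambda$ for which this bound holds, and work on the event that no step is bad.

\emph{Induction hypothesis.} For $1\le i\le H$, let $\pi_i$ be the orthogonal projection onto the span of the $\mathbf e_v$ with $v$ of depth at least $i-1$. Thus $\pi_1$ is the identity, and $\pi_i$ vanishes on the sites of depth less than $i$. We prove, by induction on the steps, that during block $t$ the error $\mathbf z$ of each point of class $j$ satisfies
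\begin{equation}\label{eq:errors}
\|\pi_i\mathbf z\|\le C_1\,t\,\epsilon_{\max(i,j)}\qquad(1\le i\le H).
\end{equation}
In particular, all errors are $O(S^{-3})$. Assume \eqref{eq:errors}, and consider the update of a point of class $j$ with site $\x$ and error $\mathbf z$.

\emph{Descendants.} All the points of the site $\x$ are neighbors. Let $\mathbf y$ be a descendant of $\x$ of depth $l>j$, and let $\mathbf z'$ be the error of one of its points. Since $\mathbf y-\x$ is in the range of $\pi_{j+1}$,
\[
\|\mathbf y+\mathbf z'-\x-\mathbf z\|^2=\lambda^2\sum_{j<p\le l}r_p^2+2\langle\mathbf y-\x,\pi_{j+1}(\mathbf z'-\mathbf z)\rangle+\|\mathbf z'-\mathbf z\|^2 .
\]
If $C_2$ is large in terms of $C_1$, the last two terms add up to at most $\delta_j$ in absolute value. The step is not bad. Hence, for each $l>j$, either all the points of the descendants of depth $l$ are neighbors, or none of them is.

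\emph{Other sites.} Let $\mathbf y$ have depth $l\ge j$, and suppose it is neither $\x$ nor a descendant of $\x$. The paths to $\x$ and $\mathbf y$ first differ at some depth $i$ with $1\le i\le j$, and
\[
\lambda^{-2}\|\mathbf y-\x\|^2=4r_i^2+2\sum_{i<p\le j}r_p^2+\sum_{j<p\le l}r_p^2\ \ge\ 2r_j^2+\sum_{j<p\le l}r_p^2 .
\]
If a point of $\mathbf y$ is a neighbor, then \eqref{eq:runs} applies. So $\x$ has descendants of depth $l+1$, and their squared distance to $\x$ is smaller than $\|\mathbf y-\x\|^2$ by at least $r_j^2/2\ge1/8$. Their points are therefore neighbors as well.

\emph{The new error.} Let $l\ge j$ now be the highest class among the neighbors. By the last two paragraphs, the neighbors of class $l$ are exactly the points of the descendants of $\x$ of depth $l$, or of $\x$ itself if $l=j$. Their sites have centroid $\x$. If $l=0$, nothing moves. Otherwise fix $i$ and distinguish two cases.

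If $l<i$, then $\pi_i$ vanishes on all the sites involved. The projected new error is an average of projected errors, each of norm at most $C_1t\epsilon_i$.

If $l\ge i$, the lower classes carry a fraction $O(\epsilon_l)$ of the weight. At most half of the neighbors of class $l$ have moved in the current block. The projected new error thus has norm at most
\[
C_1\big(t-\tfrac12\big)\epsilon_l+C\epsilon_l\le C_1\,t\,\epsilon_{\max(i,j)},
\]
provided that $C_1\ge2C$. Here $C$ depends only on the number of sites and on their diameter.

This proves \eqref{eq:errors}. With probability $1-o(1)$, the root point therefore stays at distance $\lambda/2+o(1)$ from the points of class $1$ for $nS$ steps, and part~2) follows.

\end{document}
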